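# Private Distributed Learning Beyond Statistical Queries Requires Key Agreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a network can learn under differential privacy when a computationally bounded eavesdropper overhears its links. With independent additive noise, the network can run statistical query algorithms. With key exchange, it can match a trusted curator. We show that getting past statistical queries requires key agreement. If key agreement does not exist, then every statistical task that $P$ agents solve with computational $\epsilon$-differential privacy can be solved with a number of statistical queries polynomial in $P$, $e^\epsilon$ and the record length. The graph, the number of iterations and the form of the messages are arbitrary. For classification with statistical query dimension $N$ and $\epsilon\le1$, we obtain a lower bound of order $N/\epsilon^2$ on the number of agents. In particular, efficient private learning of parities over public links is equivalent to key agreement, both being understood in the non-uniform, infinitely-often sense.

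## I. Introduction

When data are spread over many owners, a model can be trained by letting each owner refine an estimate and pass it to its neighbours. Consensus and diffusion are the standard strategies of this kind [3]. Their messages depend on the local data, so anyone who listens to the links may learn about the participants. The usual remedies are to perturb the messages until they are differentially private [4], which costs accuracy, or to protect them cryptographically [5], which costs computation and requires hardness assumptions.

Rizk, Vlaski and Sayed [1] compare three ways of perturbing the messages. The first adds independent Laplacian noise. The second, taken from [2], shapes locally generated noise to the graph so that it cancels in the network average. The third makes the noise cancel in every neighbourhood and loses no accuracy. To coordinate this last noise, however, the agents run a Diffie–Hellman exchange. Related schemes assume secrets shared in advance [6]. This raises the question of whether the exchange is essential. Could a better design, using the topology, many iterations, pseudorandom masks or commitments, do without it?

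Against an eavesdropper with unlimited computing power, the limits are well understood. Locally private learning is polynomially equivalent to learning with statistical queries [7], [8], and sharp lower bounds are known for many problems [9]–[11]. These results bound likelihood ratios of the transcript. They do not apply under computational privacy [12], where the transcript may determine the data completely. In that setting, the closest results we know concern two parties and specific functions. Accurate private protocols for XOR [13] and for the inner product [14] imply key agreement, and random oracles do not suffice for the inner product [15]. A characterization covering general functionalities is posed as an open problem in [14].

In this work, we give such a characterization for statistical tasks over networks, up to polynomial factors. Unless key agreement exists, any private strategy can be replaced by averaging with independent Laplacian noise over polynomially many agents (Theorem 1). This covers every task when the security parameter can be raised independently of the network size. When the task and the network grow with the security parameter, it covers tasks with bounded likelihood ratios. For weak learning of classifiers, we give a lower bound that also holds in the growing regime and is tight up to a logarithm in our examples (Theorem 2). Conversely, key agreement gives the network the power of a trusted curator (Theorem 3).

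The proof applies the zero-sum idea of [1], [2] to the data distributions instead of the noise. We perturb the distributions of different groups of agents so that the perturbations cancel. Privacy then hides which group did what. If the strategy can nevertheless detect perturbations that do not cancel, two parties can use it to agree on a secret.

Several ingredients are borrowed. Splitting the inputs at random between two parties appears in [14]. Lemma 2 is a computational form of the cut-and-paste property [16], proved by advantage distillation [17], [18], and we iterate it in the manner of [19]. Lemma 1 is a computational counterpart of the operator-norm bounds in [11]. The final conversion into a statistical query algorithm follows [20].

## II. Problem Setup

We consider $P$ agents on a connected undirected graph. Agent $p$ holds a record $x_p\in\mathcal X=\{0,1\}^d$, which may be one sample or an entire local dataset. The records are drawn independently from an unknown member $D$ of a known family $\mathcal D$.

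A *task* assigns to each $D\in\mathcal D$ a circuit $G_D$ that accepts the satisfactory models $w$. Its *spread* is the smallest $B\in[1,\infty]$ such that $D(x)\le B\,D'(x)$ for all $D,D'\in\mathcal D$ and all $x$.

Risk minimization is the main example. Let $J_D(w)=\mathbb E_{x\sim D}Q(w;x)$, where the loss $Q\in[0,1]$ is computed by a circuit and $w$ has $b$ bits. By Hoeffding's inequality, some list of $O(b/\alpha^2)$ records estimates $J_D$ within $\alpha$ for all $w$. Hard-wiring this list gives a circuit $G_D$ that accepts every model of excess risk at most $\alpha$, and none of excess risk above $3\alpha$.

We write $\langle\Delta,\phi\rangle=\sum_x\Delta(x)\phi(x)$. Maxima over $\phi$ range over all functions $\mathcal X\to[-1,1]$. Circuits are Boolean and non-uniform, and negations are free. For random strings $V,V'$, we define
$$\operatorname{dist}_S(V,V')=\max_{A\text{ of size at most }S}\big|\mathbb P(A(V)=1)-\mathbb P(A(V')=1)\big|.$$

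### A. Modeling Conditions

A *strategy* is a schedule of transmissions. Each message is computed from the sender's record, its private coins and the messages it has received. The coins of different agents are independent, so any correlation must be created over the links. The transcript $T(x_1,\dots,x_P)$ lists all messages, and its last message is the learned model $w$. The strategy *solves* the task if $G_D(w)=1$ with probability at least $0.9$ under every $D\in\mathcal D$.

**Definition 1 (Computational privacy).** A strategy is $(\epsilon,\beta,S)$-*private* if
$$\mathbb P\big(A(T(\mathbf x))=1\big)\le e^\epsilon\,\mathbb P\big(A(T(\mathbf x'))=1\big)+\beta$$
for all record vectors $\mathbf x,\mathbf x'$ that differ at one agent and all circuits $A$ of size at most $S$. A family of strategies of size $\mathrm{poly}(\lambda)$, indexed by an infinite set of security parameters $\lambda$, is *computationally $\epsilon$-private* if, for every $a$, it is $(\epsilon,\lambda^{-a},\lambda^a)$-private for all large $\lambda$ in that set. ∎

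The eavesdropper sees every link, as in [6], whereas the definition in [1] concerns the outgoing messages of one agent. We require no privacy against the agents themselves, which only strengthens our lower bounds.

**Assumption 1 (Bounded computation).** The number $s\ge\max\{2,P,d,e^\epsilon\}$ bounds the total circuit size of the agents, the length of the transcript, and the size of each $G_D$. ∎

We say that *key agreement exists* if there are two-party protocols of size $\mathrm{poly}(\lambda)$, for an infinite set of $\lambda$, with the following two properties. The parties output the same bit except with negligible probability. No polynomial-size circuit family guesses this bit from the transcript with non-negligible advantage.

We use a concrete form of the opposite statement. A *bit agreement* is a two-party protocol in which each party outputs a uniformly distributed bit, and the bits agree with probability at least $0.99$. The speaker may depend on the earlier transcript. A circuit *breaks* the protocol if it guesses the first party's bit from the transcript with probability above $0.6$.

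**Assumption 2 (No key agreement).** There is a constant $c_*$ such that every bit agreement of size $\sigma\ge2$ is broken by a circuit of size $\sigma^{c_*}$. ∎

Assumption 2 fails exactly when key agreement exists. Key agreement clearly violates it. For the other direction we use Holenstein's theorem [21], whose reduction treats each $\lambda$ separately. It states that key agreement can be built from uniform bits that agree with probability at least $(1+a)/2$ and, given agreement, cannot be efficiently guessed with probability above $1-b/2$, provided the constants satisfy $b>(1-a)/(1+a)$.

If Assumption 2 fails, then for every $k$ some bit agreement of size $\sigma_k$ resists circuits of size $\sigma_k^{k^2}$. Assign it to $\lambda=\sigma_k^k$, pass to a subsequence along which $\lambda$ increases, and apply the theorem with $a=0.98$ and $b=0.78$.

Each result proved under Assumption 2 is therefore a reduction: strategies that violate it for every value of its constant $c$ yield key agreement.

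## III. Private Learning over Public Links

### A. Random Perturbations

A *statistical query* of tolerance $\tau$ is a function $\phi:\mathcal X\to[-1,1]$. It is answered by any number within $\tau$ of $\langle D,\phi\rangle$ [8].

A network can answer such a query with independent noise. Each member of a fresh group of agents releases $\phi(x_p)$ plus Laplacian noise of scale $2/\epsilon$, and the network averages these values. For $\epsilon\le1$, this answers $q\ge2$ adaptive queries with
$$O\big(q\log q\,/(\epsilon^2\tau^2)\big)\tag{1}$$
agents and failure probability $0.01$. It is $\epsilon$-private against any eavesdropper [7]. We now show that this elementary scheme is universal under Assumption 2.

### B. General Strategies

The first lemma relates privacy to statistical queries without using likelihood ratios. A *signed circuit* is a circuit whose output is multiplied by a fixed sign.

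**Lemma 1 (Privacy limits correlation).** *Fix an agent and the records of all other agents. Let $T_x$ be the transcript when this agent holds $x$. Let $(\Delta,A)$ be a finitely supported random pair, independent of the transcripts, where $\Delta$ is a difference of two distributions on $\mathcal X$ and $A$ is a signed circuit of size at most $S$. Define*
$$\Psi(z)=\max_\phi\mathbb E\big[A(z)\langle\Delta,\phi\rangle\big].$$
*There is an absolute constant $C$ such that, if the strategy is $(\epsilon,\beta,CmS)$-private for an integer $m\ge1$, then for every record $x_0$,*
$$\sum_x\mathbb E\big[\Delta(x)A(T_x)\big]\le(e^\epsilon-1)\,\mathbb E\Psi(T_{x_0})+\frac{2e^\epsilon}{\sqrt m}+4\beta.\tag{2}$$

*Proof:* See Appendix A. ∎

The circuit may depend on $\Delta$ in any way. Thus, if no single query detects a random perturbation of an agent's distribution, then a bounded eavesdropper cannot detect it either, even when told which perturbation was drawn.

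The next lemma is the only place where Assumption 2 is used directly.

**Lemma 2 (Computational cut-and-paste).** *Under Assumption 2, there is a constant $c_0\ge1$ with the following property. Consider a two-party protocol of size at most $S$ with input bits $a,b$ and transcript $V_{ab}$. Let $0<\eta<1$ and $S^+=(2^{1/\eta}S)^{c_0}$.*

*(i) If $\operatorname{dist}_{S^+}(V_{01},V_{10})\le\eta$, then $\operatorname{dist}_S(V_{00},V_{01})\le2^8\sqrt\eta$.*

*(ii) If $\operatorname{dist}_{S^+}(V_{00},V_{01})\le\eta$ and $\operatorname{dist}_{S^+}(V_{00},V_{10})\le\eta$, then $\operatorname{dist}_S(V_{00},V_{11})\le2^{10}\eta$.*

*Proof:* See Appendix B. ∎

Part (i) separates two perturbations that cancel. Part (ii) merges two undetectable perturbations. Since it loses only a constant factor, it can be iterated logarithmically many times at a polynomial loss in advantage. To state the outcome, for a power of two $K\in[2,2P]$ we set
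$$\zeta=\big(2^{36}K^{21}Pe^\epsilon\big)^{-1}.\tag{3}$$

**Lemma 3 (Existence of a distinguishing query).** *Under Assumptions 1 and 2, there is a constant $c$, depending only on $c_*$, with the following property. Let the strategy be $(\epsilon,\zeta,s^{K^c})$-private. Let $R$ be a distribution on $\mathcal X$, and let $\pi$ be a finitely supported prior on $\mathcal D$. Suppose that every $D$ in the support of $\pi$ satisfies*
$$\mathbb P_{D^P}(G_D(w)=1)-\mathbb P_{R^P}(G_D(w)=1)\ge0.1.\tag{4}$$
*Suppose also that either $K\ge P$, or $D\le KR$ pointwise for all these $D$. Then*
$$\max_\phi\mathbb E_{D\sim\pi}|\langle D-R,\phi\rangle|\ge\zeta.$$

*Proof:* See Appendix C. ∎

The distributions need not be efficiently samplable. We can now state the main result.

**Theorem 1 (Universality of statistical queries).** *Let Assumptions 1 and 2 hold, with $c$ as in Lemma 3. Consider a task of spread $B$, and let $K$ be the smallest power of two that is at least $\max\{2,\min\{B,P\}\}$. If an $(\epsilon,\zeta,s^{K^c})$-private strategy solves the task, then an algorithm making*
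$$O\big(d\,\zeta^{-3}\log(d/\zeta)\big)\tag{5}$$
*statistical queries of tolerance $\zeta/8$ outputs a model accepted by $G_D$ with probability at least $0.7$, for every $D\in\mathcal D$.*

*Proof:* See Appendix D. ∎

Since $K\le2P$, the bound (5) is polynomial in $P$, $e^\epsilon$ and $d$. It does not depend on $s$, the graph or the number of iterations. By (1), independent Laplacian noise then solves the task with probability at least $2/3$ and polynomially many agents.

A computationally $\epsilon$-private family meets the privacy hypothesis for large $\lambda$ in both of the following regimes.

1. The task and $P$ are arbitrary and $\lambda$ is a separate parameter. Then $K$ is fixed as $\lambda$ grows. Because (5) is uniform, the conclusion applies to a whole sequence of tasks of increasing size.
2. The task size, $P$ and $e^\epsilon$ grow polynomially with $\lambda$, and the spread is bounded. Then $K$ is bounded.

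Some dependence on $d$ is unavoidable, since fully interactive locally private protocols can need exponentially fewer agents than sequential ones [22].

If privacy holds against unbounded eavesdroppers, Assumption 2 is not needed. Such an eavesdropper breaks every bit agreement by resampling the second party's coins given the transcript.

### C. Classification

Classification with noiseless labels has infinite spread. Nevertheless, a label function and its negation cancel exactly, which allows a direct and sharper argument.

Let a record be a pair $(u,y)$, with features $u\sim\mu$ and label $y\in\{\pm1\}$. Let $f_1,\dots,f_N$ be $\pm1$-valued functions satisfying
$$|\mathbb E_\mu f_jf_k|\le1/N,\qquad j\ne k.\tag{6}$$
The largest such $N$ within a class is its statistical query dimension [23]. Each model $w$ defines a $\pm1$-valued classifier $h_w$. We suppose that circuits of size $s$ sample $\mu$, compute each $f_j$, and compute $(w,u)\mapsto h_w(u)$.

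**Theorem 2 (Number of agents for classification).** *Under Assumptions 1 and 2, there are an absolute constant $c_1>0$ and a constant $c$, depending only on $c_*$, with the following property. Let $\alpha\ge1/s$ and $N\ge45/\alpha^2$. Suppose that, for every $j$, a strategy run on records $(u,f_j(u))$ achieves $\mathbb E_\mu h_wf_j\ge\alpha$ with probability at least $0.9$. If the strategy is $(\epsilon,c_1/P,s^c)$-private, then*
$$P\,(e^\epsilon-1)^2\ge c_1N.\tag{7}$$

*Proof:* See Appendix E. ∎

Here privacy is needed only against one fixed power of the agents' own running time. The bound therefore applies even when the whole problem grows with $\lambda$.

### D. Strategies with Key Agreement

The converse is standard (see [9], [14]), and we include it to complete the characterization.

**Theorem 3 (Emulation of a curator).** *Suppose key agreement exists. Consider a curator given by randomized circuits of size $\mathrm{poly}(\lambda)$ on $P$ records. Let it be $\epsilon$-differentially private up to a negligible additive term, with $e^\epsilon\le\mathrm{poly}(\lambda)$. Then, on every connected graph, a computationally $\epsilon$-private family reproduces its output up to negligible total variation distance.*

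*Proof:* See Appendix F. ∎

**Corollary 1 (Equivalence).** *The following statements are equivalent.*

*(a) Key agreement exists.*

*(b) There is a sequence of tasks indexed by $n$, with $d,P\le\mathrm{poly}(n)$, such that each task is solved by a computationally $1$-private family, but the sequence cannot be solved with probability $0.7$ by $\mathrm{poly}(n)$ statistical queries of tolerance $1/\mathrm{poly}(n)$.*

*(c) A computationally $1$-private family, with $\lambda=n$, learns $n$-bit parities under the uniform distribution to error $1/4$.*

*Proof:* See Appendix F. ∎

## IV. Examples

### A. Sparse Linear Regression

Let $u$ be uniform on $\{\pm1\}^M$, with $M\ge180$. Let $y=u^{\mathsf T}w^o$, where $w^o$ is an unknown coordinate vector. The quadratic risk is
$$J(w)=\mathbb E(y-u^{\mathsf T}w)^2=\|w-w^o\|^2.$$
If $J(w)\le1/4$, then $\operatorname{sign}(u^{\mathsf T}w)$ errs with probability at most $1/4$. Theorem 2 applies with $N=M$ and $\alpha=1/2$.

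For $\epsilon\le1$, reaching this risk without key agreement therefore takes $\Omega(M/\epsilon^2)$ agents. Querying the $M$ correlations $yu_j$ shows, by (1), that $O(M\log M/\epsilon^2)$ agents suffice. With key agreement, $O(\log M/\epsilon)$ agents suffice: apply Theorem 3 to the exponential mechanism [24], scoring each coordinate by the number of labels it matches. The gap is thus exponential even for a quadratic risk whose Hessian is a multiple of the identity.

### B. Agnostic Classification

Fix $\mu$ and a class of classifiers. Suppose a strategy achieves excess error $\alpha\ge1/s$ for every conditional distribution of the labels. Restrict the task to label probabilities in $[1/4,3/4]$. Its spread is then at most $3$, so Theorem 1 applies with $K=4$ and gives excess error $3\alpha$.

Flipping each label with probability $1/4$ maps every distribution into this restricted family. The flip can be simulated inside the queries, and it halves excess errors. Hence, under Assumption 2 and ordinary polynomial security, the class is agnostically learnable under $\mu$ to excess error $6\alpha$ with polynomially many statistical queries.

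## V. Conclusion

We have examined whether the key exchange used to coordinate privacy noise can be designed away. Without key agreement, averaging with independent noise is as powerful as any private strategy, up to a polynomial change in the number of agents. With key agreement, the network matches a trusted curator.

Two questions remain open. Theorem 1 bounds the number of queries and agents, but not the time needed to choose the queries. Also, when both the spread and the network grow with $\lambda$, it requires privacy against attackers of superpolynomial size, and we do not know whether this can be avoided.

## Appendix A: Proof of Lemma 1

Define $a(x)=\mathbb E|\Delta(x)|$ and $\psi_x(z)=\mathbb E[\Delta(x)A(z)]$. Then
$$\sum_xa(x)\le2,\qquad\sum_x\psi_x(z)=0,\qquad\sum_x|\psi_x(z)|=\Psi(z).\tag{8}$$

Fix $x$ with $a(x)>0$. Reweight the law of $(\Delta,A)$ by $|\Delta(x)|/a(x)$ and draw $m$ independent copies. Let $\widehat\psi(z)$ be the average of $\operatorname{sign}(\Delta(x))A(z)$ over these copies. For every $z$,
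$$\mathbb E\widehat\psi(z)=\frac{\psi_x(z)}{a(x)},\qquad\mathbb E|\widehat\psi(z)|\le\frac{|\psi_x(z)|}{a(x)}+\frac1{\sqrt m}.\tag{9}$$

Now fix the copies. The positive part $\widehat\psi_+$ is the average of the indicators $\mathbb 1\{m\widehat\psi\ge j\}$ over $1\le j\le m$. Each indicator is a circuit of size $O(mS)$. The negative part $\widehat\psi_-$ has the same form. Privacy, applied in both directions, gives
$$\mathbb E\widehat\psi_+(T_x)\le e^\epsilon\,\mathbb E\widehat\psi_+(T_{x_0})+\beta,\qquad
\mathbb E\widehat\psi_-(T_x)\ge e^{-\epsilon}\,\mathbb E\widehat\psi_-(T_{x_0})-\beta.$$
Since $1-e^{-\epsilon}\le e^\epsilon-1$, it follows that
$$\mathbb E\widehat\psi(T_x)\le\mathbb E\widehat\psi(T_{x_0})+(e^\epsilon-1)\,\mathbb E|\widehat\psi(T_{x_0})|+2\beta.$$

Average over the copies using (9), multiply by $a(x)$, and sum over $x$. By (8), the result is (2).

## Appendix B: Proof of Lemma 2

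Let $F$ be a circuit of size at most $S$, and write $p_{ab}=\mathbb P(F(V_{ab})=1)$. We first prove that
$$\operatorname{dist}_{S^+}(V_{01},V_{10})\le\eta\quad\Longrightarrow\quad\sqrt{p_{00}p_{11}}\ge p_{01}-200\eta.\tag{10}$$
Put $p=p_{01}$ and $g=200\eta$. Suppose the premise holds but $\sqrt{p_{00}p_{11}}<p-g$. Then $p>g$ and $p_{10}\ge p-g/2$. Let $n=\lceil6p/g\rceil\le7p/g$.

*Construction.* In one attempt, the parties pick private uniform bits $a$ and $b$. They run the protocol $n$ times on $(a,b)$ and $n$ times on $(1-a,1-b)$. The attempt is accepted if $F$ accepts all $2n$ transcripts.

The parties make $\lceil12\cdot2^{1/\eta}\rceil$ independent attempts. They output $a$ and $1-b$, respectively, from the first accepted attempt. If there is none, they output fresh coins. Complementing both bits preserves the acceptance probability, so each output is uniform.

*Agreement.* If $a\ne b$, an attempt is accepted with probability $(p_{01}p_{10})^n\ge(p-g/2)^{2n}$. If $a=b$, the probability is at most $(p-g)^{2n}$. The ratio of the second probability to the first is at most
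$$\big(1-g/(2p)\big)^{2n}\le e^{-6}.$$
Since $p\ln(2/p)\le2/e$, each attempt is accepted with probability at least
$$\tfrac12(p/2)^{2n}\ge\tfrac12e^{-11/g}\ge2^{-1-1/\eta}.$$
Thus, except with probability $2e^{-6}<0.005$, some attempt is accepted and the first accepted attempt has $a\ne b$. The construction is therefore a bit agreement.

*Secrecy.* Its size is $(2^{1/\eta}S)^{O(1)}$. For a suitable $c_0$, Assumption 2 provides a circuit of size at most $S^+-S-1$ that breaks it.

Let $\overline V_{ab}$ be $V_{ab}$ conditioned on acceptance by $F$. For any circuit $A$ of size at most $S^+-S-1$, let $v_{ab}$ be the probability that both $A$ and $F$ accept $V_{ab}$. Then
$$\left|\frac{v_{01}}{p_{01}}-\frac{v_{10}}{p_{10}}\right|\le\frac{|v_{01}-v_{10}|}{p}+\frac{v_{10}}{p_{10}}\cdot\frac{|p_{01}-p_{10}|}{p}\le\frac{2\eta}{p}.\tag{11}$$

Condition on the index of the first accepted attempt and on $a\ne b$ in that attempt. Then $a$ is uniform and independent of the other attempts. Given $a$, the accepted attempt consists of $2n$ independent transcripts. Changing $a$ exchanges the laws $\overline V_{01}$ and $\overline V_{10}$ in every position.

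Change the positions one at a time, hard-wiring all the others. By (11), the breaking circuit distinguishes the two values of $a$ with advantage at most $4n\eta/p\le0.14$. It therefore guesses the output with probability at most $0.5+0.07+0.005<0.6$. This contradiction proves (10).

*Part (i).* Apply (10) to $F$ and to its complement, and add:
$$\sqrt{p_{00}p_{11}}+\sqrt{(1-p_{00})(1-p_{11})}\ge1-400\eta.$$
Two distributions of Hellinger affinity $H$ have total variation distance at most $\sqrt{2(1-H)}$. Hence $|p_{00}-p_{11}|\le\sqrt{800\eta}$, and
$$p_{00}\ge\sqrt{p_{00}p_{11}}-\sqrt{800\eta}\ge p_{01}-2^8\sqrt\eta.$$
The complement of $F$ gives the opposite inequality.

*Part (ii).* We may assume $2\eta<1$. The triangle inequality allows us to apply (10) with $2\eta$, so
$$\frac{p_{00}+p_{11}}2\ge\sqrt{p_{00}p_{11}}\ge p_{00}-401\eta.$$
Thus $p_{11}\ge p_{00}-802\eta$. The complement of $F$ again gives the opposite inequality.

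## Appendix C: Proof of Lemma 3

Suppose that $\max_\phi\mathbb E_\pi|\langle D-R,\phi\rangle|<\zeta$. We derive a contradiction.

*Experiments.* Give each agent a public group label $k_p\in\{1,\dots,K\}$, and define a distribution $\overline D$, as follows.

- If $K\ge P$, set $k_p=p$ and $\overline D=R$.
- Otherwise, draw the labels independently and uniformly, and set $\overline D=(KR-D)/(K-1)$. This is a distribution because $D\le KR$, and it satisfies
$$\tfrac1KD+\big(1-\tfrac1K\big)\overline D=R.\tag{12}$$

Let $m$ be the smallest power of two that is at least $\zeta^{-2}$. Draw $D\sim\pi$. For each agent, independently draw lists of $m$ independent samples from each of $R$, $D$ and $\overline D$. When $K\ge P$, take the $\overline D$-list to be the $R$-list.

A *configuration* assigns one of the three list types to each group. For fixed $D$ and lists, it defines the following experiment. The labels are generated, each agent takes a uniform entry from its own list of the assigned type, and the strategy is run. The outcome consists of the labels and the transcript.

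Let $V_U$ be the outcome when the groups in $U$ use $D$ and the others use $R$. Let $W_k$ be the outcome when group $k$ uses $D$ and the others use $\overline D$.

Two parties can run these experiments. They hard-wire the lists, announce the labels, divide the groups between them, and announce every simulated message. Since $m\le s^{O(1)}$, the resulting protocols have size at most some $\sigma$ with $s\le\sigma\le s^{O(1)}$.

*Parameters.* Put $\ell=\log_2K$ and $\eta_0=2^{-28}K^{-20}$. Define
$$S_\ell=\sigma,\qquad S_{j-1}=(2^{1/\eta_0}S_j)^{c_0}\quad(0\le j\le\ell).$$
Then
$$\log_2S_{-1}\le(c_0+1)^{\ell+1}\big(\log_2\sigma+1/\eta_0\big).$$
Hence $CmS_{-1}\le s^{K^c}$ for a constant $c$ depending only on $c_*$. Lemma 1 therefore applies to circuits of size $S_{-1}$.

*Step 1: balanced configurations are hidden.* We claim that, for each $k$,
$$\mathbb E\operatorname{dist}_{S_{-1}}(W_k,V_\emptyset)\le9Pe^\epsilon\zeta,\tag{13}$$
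where the expectation is over $D$ and the lists.

For each value of $D$ and the lists, choose an optimal circuit, oriented to accept $W_k$ more often. Move from $V_\emptyset$ to $W_k$ by switching one agent at a time. Consider the step that switches agent $p$.

Averaged over their lists and labels, the records of the other agents have law $R^{P-1}$. They are independent of $D$, of $k_p$ and of the lists of agent $p$. With random labels, this follows from (12). With fixed labels, only the step $p=k$ changes anything, and all other agents then use $R$.

Condition on the other records and on $k_p$. This leaves the law of $D$ and of agent $p$'s lists unchanged. Let $\Delta$ be the empirical distribution of agent $p$'s new list minus that of its $R$-list. Let $A$ be the chosen circuit with all labels hard-wired. The conditional expected change in acceptance probability is the left side of (2).

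The difference $\overline D-R$ is either $0$ or $-(D-R)/(K-1)$. Each empirical mean has expected error at most $m^{-1/2}$. Therefore
$$\Psi(z)\le\max_\phi\mathbb E|\langle\Delta,\phi\rangle|\le\zeta+2m^{-1/2}\le3\zeta.$$
By Lemma 1, this step contributes at most $9e^\epsilon\zeta$. Summing over the agents proves (13).

*Step 2: fixing the lists.* By (3), (13) and Markov's inequality, the probability that $\operatorname{dist}_{S_{-1}}(W_k,V_\emptyset)>\eta_0$ for some $k$ is at most $9/256$.

Let $\Gamma$ be the probability that $G_D$ accepts the model in $V_{\{1,\dots,K\}}$, minus the same probability for $V_\emptyset$. Averaging over the lists restores the record laws $D^P$ and $R^P$. Hence $\mathbb E\Gamma\ge0.1$ by (4), and so $\mathbb P(\Gamma>0.05)\ge0.05>9/256$.

We may therefore fix $D$ and the lists so that
$$\Gamma>0.05,\qquad\operatorname{dist}_{S_{-1}}(W_k,V_\emptyset)\le\eta_0\quad\text{for all }k.\tag{14}$$

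*Step 3: one group.* We claim that
$$\operatorname{dist}_{S_0}(V_{\{k\}},V_\emptyset)\le2^9\sqrt{\eta_0}=2^{-5}K^{-10}.\tag{15}$$
With fixed labels, $V_{\{k\}}=W_k$, so this follows from (14).

With random labels, let the first party simulate group $k$, using $D$ on input $0$ and $R$ on input $1$. Let the second party simulate the other groups, using $R$ on input $0$ and $\overline D$ on input $1$. Then $V_{01}=W_k$, $V_{10}=V_\emptyset$ and $V_{00}=V_{\{k\}}$. Lemma 2(i) and the triangle inequality give (15).

*Step 4: doubling.* We show by induction that, whenever $|U|=2^j$,
$$\operatorname{dist}_{S_j}(V_U,V_\emptyset)\le2^{10j-5}K^{-10}.\tag{16}$$
The case $j=0$ is (15). For $j\ge1$, split $U$ into equal halves $U_1$ and $U_2$. The first party simulates $U_1$, and the second simulates all other groups. Their input bits switch $U_1$ and $U_2$, respectively, from $R$ to $D$.

The four transcripts are $V_\emptyset$, $V_{U_1}$, $V_{U_2}$ and $V_U$. Apply Lemma 2(ii) with $S=S_j$ and $\eta=2^{10(j-1)-5}K^{-10}$. Since $\eta\ge\eta_0$, the required size $S^+$ is at most $S_{j-1}$. This proves (16).

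Taking $j=\ell$ gives $\Gamma\le2^{-5}$, which contradicts (14).

## Appendix D: Proof of Theorem 1

Let $\mathcal R$ be the closed convex hull of $\mathcal D$. If $K<P$, then $K\ge B$, and so $D\le KR$ for all $D\in\mathcal D$ and $R\in\mathcal R$.

Say that $R$ *serves* $D$ if the strategy, run on records from $R$, outputs a model accepted by $G_D$ with probability at least $0.8$. Lemma 3 applies to every finitely supported prior on the distributions that $R$ does not serve.

The maximum in that lemma is attained in the finite set $\{\pm1\}^{\mathcal X}$. By the minimax theorem, there is a distribution $\Phi_R$ on queries such that $\mathbb E_{\phi\sim\Phi_R}|\langle D-R,\phi\rangle|\ge\zeta$ for every unserved $D$. If $R$ serves all of $\mathcal D$, choose $\Phi_R$ arbitrarily. With $\tau=\zeta/8$, every unserved $D$ then satisfies
$$\mathbb P_{\phi\sim\Phi_R}\big(|\langle D-R,\phi\rangle|\ge4\tau\big)\ge\zeta/4.\tag{17}$$

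The *projection* of a distribution $R'$ onto $\mathcal R$ is the minimizer of $\mathrm{KL}(\cdot\|R')$ over $\mathcal R$. Replacing $R'$ by its projection does not increase $\mathrm{KL}(D\|R')$ for any $D\in\mathcal R$ [25]. Initialize $R$ to the projection of the uniform distribution, so that $\mathrm{KL}(D\|R)\le d\ln2$.

In each stage, draw $\lceil(4/\zeta)\ln(10d/\tau^2)\rceil$ queries from $\Phi_R$ and ask them with tolerance $\tau$.

- If every answer differs from $\langle R,\phi\rangle$ by less than $3\tau$, simulate the strategy on records from $R$, output its model, and stop.
- Otherwise, take a query whose answer differs by at least $3\tau$. After negating it if necessary, $\langle D-R,\phi\rangle\ge2\tau$. Replace $R$ by the projection of $R'\propto Re^{2\tau\phi}$.

By Hoeffding's lemma,
$$\mathrm{KL}(D\|R')\le\mathrm{KL}(D\|R)-2\tau\langle D-R,\phi\rangle+2\tau^2\le\mathrm{KL}(D\|R)-2\tau^2.$$
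There are therefore at most $d/\tau^2$ stages, which gives (5).

By (17) and a union bound over the stages, the algorithm stops at an $R$ that does not serve $D$ with probability at most $0.1$. Otherwise, its output is accepted with probability at least $0.8$. The overall success probability is at least $0.7$.

## Appendix E: Proof of Theorem 2

Let $R$ draw $u\sim\mu$ and an independent uniform label. Let $D_f$ be the law of $(u,f(u))$, and put $\Delta_f=D_f-R$. Then $\Delta_f(u,y)=yf(u)R(u,y)$.

By (6), the Gram matrix of the $f_j$ has norm at most $2$. Consequently,
$$\sum_j(\mathbb E_\mu hf_j)^2\le2\qquad\text{whenever }|h|\le1.\tag{18}$$

*Tests.* Hard-wiring $O(s/\alpha^2)$ examples gives, for each $j$, a circuit $G_j$ of size $s^{O(1)}$ with the following behaviour. It accepts $w$ if $\mathbb E_\mu h_wf_j\ge\alpha$, and only if $\mathbb E_\mu h_wf_j\ge\alpha/3$.

By (18), each $w$ passes at most $18/\alpha^2\le0.4N$ of these tests. Hence, for at least $N/2$ indices $j$, the model produced on $R^P$ passes $G_j$ with probability at most $0.8$. Let $f$ be uniform among the corresponding functions. Applying (18) to $h(u)=(\phi(u,1)-\phi(u,-1))/2$ gives
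$$\mathbb E_f\langle\Delta_f,\phi\rangle^2\le4/N\qquad\text{for every }\phi.\tag{19}$$

*Interpolation.* Run the strategy on records $(u_p,y_p)$ drawn from $R^P$, independently of $f$. For $t\in[0,1]$, draw conditionally independent signs $r_p$ with means $t\,y_pf(u_p)$. Let $W_t=(r,T)$.

In $W_0$, the signs are independent of the transcript. In $W_1$, they are uniform and independent of the features, and agent $p$ has label $r_pf(u_p)$.

Let $\eta=2^{-25}$. Let $S=s^{O(1)}$ bound the sizes of the tests and of the two-party protocol described below, and put $S^+=(2^{1/\eta}S)^{c_0}$. For each $f$, choose a circuit $A_f$ attaining $\operatorname{dist}_{S^+}(W_1,W_0)$, oriented to accept $W_1$ more often.

For a transcript $z$, define
$$g_p(z)=\tfrac12\,\mathbb E_{r_{-p}}\big[A_f(r,z)|_{r_p=1}-A_f(r,z)|_{r_p=-1}\big].$$
This function depends on $f$, $t$ and the other agents' records, but not on agent $p$'s record. Since the conditional mean of $A_f$ is multilinear in the means of the signs,
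$$\frac{d}{dt}\mathbb EA_f(W_t)=\sum_p\mathbb E\big[y_pf(u_p)g_p(T)\big].\tag{20}$$

Condition on the other agents' records. Given $f$, the function $g_p$ is the mean of a random signed circuit: draw $r_{-p}$ as above, draw $r_p$ uniformly, and take $r_pA_f(r,\cdot)$. Apply Lemma 1 to this circuit with $\Delta=\Delta_f$, and average over $x_0\sim R$ and the other records. By (19) and the Cauchy–Schwarz inequality,
$$\mathbb E\big[y_pf(u_p)g_p(T)\big]\le\frac{2(e^\epsilon-1)}{\sqrt N}\sqrt{\mathbb E\,g_p(T)^2}+\frac{2e^\epsilon}{\sqrt m}+4\beta.\tag{21}$$

For $t<1$, condition on $f$, all records and $T$. The centered signs, divided by $\sqrt{1-t^2}$, are orthonormal. The coefficient of $A_f$ along the $p$th of them is $\sqrt{1-t^2}\,g_p(T)$. Since $A_f$ has variance at most $1/4$, Bessel's inequality gives
$$\sum_pg_p(T)^2\le\frac1{4(1-t^2)}.$$
Summing (21) with the Cauchy–Schwarz inequality and integrating (20), we obtain
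$$\mathbb E_f\operatorname{dist}_{S^+}(W_1,W_0)\le\frac\pi2(e^\epsilon-1)\sqrt{\frac PN}+P\Big(\frac{2e^\epsilon}{\sqrt m}+4\beta\Big).\tag{22}$$

Take $m$ to be a sufficiently large constant times $P^2e^{2\epsilon}$, rounded up. Then $CmS^+\le s^c$ for a suitable $c$. If (7) fails, $\beta=c_1/P$, and $c_1$ is small enough, the right side of (22) is at most $\eta$. Fix an $f=f_j$ for which $\operatorname{dist}_{S^+}(W_1,W_0)\le\eta$.

*Contradiction.* Two parties announce uniform signs $r$. The first simulates the agents with $r_p=1$, and the second simulates the others. Each party draws features from $\mu$ and labels them by $f$ on input $0$ and by $-f$ on input $1$.

Then $V_{01}$ has the law of $W_1$, and $V_{10}$ has the law of $W_1$ with $r$ negated. The law of $W_0$ is invariant under this negation. Hence $\operatorname{dist}_{S^+}(V_{01},V_{10})\le2\eta$, and Lemma 2(i) gives
$$\operatorname{dist}_S(V_{00},W_0)\le2^8\sqrt{2\eta}+\eta<0.1.$$
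But $G_j$ accepts the model with probability at least $0.9$ in $V_{00}$ and at most $0.8$ in $W_0$. This contradiction proves (7).

## Appendix F: Proofs of Theorem 3 and Corollary 1

Each agent runs $d$ independent key agreements with agent 1, relaying the messages along the graph. It uses the resulting bits as a one-time pad to send its record. Agent 1 runs the curator and announces the model.

Fix the records. Except with negligible probability, agent 1 decodes them correctly. We may therefore replace the announced model by an independent run of the curator on the true records. A hybrid argument then replaces the pads by uniform bits, changing the acceptance probability of any polynomial-size circuit negligibly.

The resulting transcript consists of the curator's output and of messages independent of the records. It inherits the curator's privacy, which proves Theorem 3.

For Corollary 1, parities have an efficient $1$-differentially private learner using polynomially many records [7]. They cannot be learned with polynomially many statistical queries of inverse-polynomial tolerance [8], [23]. By Theorem 3, (a) therefore implies both (b) and (c).

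If (a) fails, Assumption 2 holds. Apply Theorem 1 to each task in (b), with $\lambda$ sufficiently large for that task. This gives a uniform polynomial bound on the number of queries and the inverse tolerance, so (b) fails. Finally, the $2^n$ parities are orthogonal. Theorem 2 with $\alpha=1/2$ gives $P=\Omega(2^n)$, so (c) fails as well.
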